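\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vv}{\mathbf{v}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\PoS}{\mathrm{PoS}}

\allowdisplaybreaks

\title{\bf The Price of Stability in Two-Type Swap Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the social welfare of the best equilibrium in swap Schelling games. In these games $n$ agents fill the nodes of a connected graph, and two agents exchange places if this gives each of them a larger fraction of neighbors of her own type. We consider games that admit an equilibrium and have two types, at least two agents per type, and no stubborn agents. Their price of stability was known to lie between $4/3$ and $O(n)$. We show that it is $\Theta(n^{1/4})$. More generally, if the smaller type has $r$ agents and the average degree is at most $\delta$, the worst-case price of stability is $\Theta(1+\min\{r/\sqrt{n},\,n/r,\,\sqrt{\delta}\})$. The lower bound comes from explicit games whose equilibrium is unique up to permuting agents of the same type. For types of equal size and $n$ divisible by $8$, we show that the price of stability tends to $2$.
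\end{abstract}

\section{Introduction}
The composition of a neighborhood is shaped by the choices of its residents, and these choices depend in turn on who else lives there. \citet{S69,S71} captured this feedback in a model where agents of two types relocate whenever too few of their neighbors resemble them. He observed that mild individual preferences can lead to strong segregation.

More recently, the model has been recast as a game. \citet{CLM18} and \citet{E19} studied the convergence of improving moves, and \citet{EGISV19} studied the equilibria of games in which agents jump to empty nodes of a graph. \citet{AEGV20} investigated {\em swap games}, in which every node is occupied. The utility of an agent is the fraction of her neighbors who share her type, and an assignment is an equilibrium if no two agents both gain by trading places.

For two types of strategic agents with at least two agents each, Agarwal {\em et al.}~proved that the social welfare of the worst equilibrium can be smaller than the optimum by a factor of $\Theta(n)$. Their example is a star, which also has an optimal equilibrium. For the best equilibrium they proved a lower bound of $4/3$, using types of equal size, and they showed that there is no loss on regular graphs. \citet{BBLM22} then bounded the price of anarchy by $O(n/r)$, where $r$ is the size of the smaller type, and by $2+O(1/n)$ for types of equal size. To the best of our knowledge, $4/3$ has remained the best lower bound on the price of stability, and the only upper bounds for general graphs are those inherited from the price of anarchy. In particular, it was open whether every game that has an equilibrium also has one with a constant fraction of the optimal welfare.

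\subsection{Our Contribution}
We answer this question in the negative, and determine how far the bound of $4/3$ can be raised. All our results are for two types, strategic agents only, and at least two agents per type. As usual, the price of stability is taken over games that have an equilibrium.

We show that the price of stability of games with $n$ agents is $\Theta(n^{1/4})$. Thus, it is unbounded, yet polynomially smaller than the price of anarchy. In fact, we determine it up to an absolute constant factor for every size $r$ of the smaller type and every bound $\delta\ge2$ on the average degree: it is
$$
\Theta\Big(1+\min\Big\{\frac{r}{\sqrt n},\ \frac nr,\ \sqrt\delta\Big\}\Big).
$$
Without a restriction on the degrees, it is therefore constant for $r=O(\sqrt n)$, peaks at $r=\Theta(n^{3/4})$, and is constant again for $r=\Omega(n)$. On trees and planar graphs it is constant for every $r$, although the price of anarchy is linear already on stars.

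The main work is the lower bound (Theorem~\ref{thm:lower}). We build a graph with a dense core of exactly $r$ nodes, such that most other nodes have all but one of their neighbors in the core. Placing the minority on the core is stable, and it leaves most of the majority with almost no utility. The difficulty is to exclude every other equilibrium without the help of agents who are fixed in place. We show that in any other equilibrium the minority would have to split into pieces of nearly equal, prescribed size, and we choose that size so that no number of pieces adds up to $r$.

The upper bound (Theorem~\ref{thm:upper}) rests on a dichotomy. Either some node has $r$ leaves, which yields an equilibrium of welfare $\Omega(n)$, or {\em every} equilibrium meets the bound above. As a by-product, the price of anarchy drops from $\Theta(n)$ to $\Theta(n^{1/4})$ on graphs without leaves.

Finally, we return to types of equal size, the setting of the $4/3$ bound. For $n$ divisible by $8$ we raise this bound to $2-O(1/n)$, which is asymptotically optimal (Theorem~\ref{thm:balanced}).

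\subsection{Further Related Work}
The results of \citet{EGISV19} and \citet{AEGV20} were later combined in a journal article \citep{AEGISV21}. For jump games, Elkind {\em et al.}~show that the price of stability is unbounded if stubborn agents are allowed, and at least $34/33$ if they are not. \citet{BSV21} study the welfare of assignments that satisfy efficiency notions such as Pareto optimality, rather than stability. \citet{KBFN22} show that deciding whether a swap equilibrium exists is NP-hard even without stubborn agents. They use the sizes of subgraphs to force the types of their occupants, and our counting argument is in the same spirit. Schelling games are also related to fractional hedonic games, for which a linear price of stability in the simple symmetric case was recently established by \citet{B27} and by \citet{HIO26}. In those games agents move unilaterally between disjoint coalitions, so the results do not transfer to our setting.

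\section{Preliminaries}\label{sec:prelim}
We use the model of \citet{AEGV20} with two types and strategic agents only. A {\em game} consists of a simple connected graph $G=(V,E)$ with $n$ nodes, called the {\em topology}, together with $r$ red agents and $n-r$ blue agents. Throughout, $n\ge5$ and $2\le r\le n/2$. An {\em assignment} $\vv$ places one agent on each node. Agents of the same type are interchangeable, so we identify an assignment with a coloring of $V$ that has exactly $r$ red nodes. A {\em leaf} is a node of degree $1$.

Given an assignment, let $f(x)$ be the fraction of the neighbors of node $x$ that are red. The {\em utility} of the agent at $x$ is $u(x)=f(x)$ if $x$ is red, and $u(x)=1-f(x)$ if $x$ is blue. The {\em social welfare} is $\SW(\vv)=\sum_{x\in V}u(x)$, which is at most $n$. An assignment is an {\em equilibrium} if no two agents can both strictly increase their utility by exchanging their nodes.

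For a game that has an equilibrium, the {\em price of stability} is the maximum social welfare of an assignment divided by the maximum social welfare of an equilibrium. The {\em price of anarchy} is defined in the same way, with the minimum welfare of an equilibrium in the denominator. For a class of games we take the worst case over its members that have an equilibrium. For $\delta\ge2$, we write $\PoS(n,r,\delta)$ for the price of stability of games with $n$ agents, $r$ of them red, and average degree $2|E|/n\le\delta$. Taking $\delta=n$ leaves the topology unrestricted. We set
$$
\mu=\mu(n,r,\delta)=\min\Big\{\frac{r}{\sqrt n},\ \frac nr,\ \sqrt\delta\Big\}.
$$

We need two facts about equilibria. The first is a restatement of Lemma~2.1 of \citet{BBLM22}. The second isolates an argument that \citet{AEGV20} use several times. We include both proofs.

\begin{lemma}\label{lem:eq}
An assignment is an equilibrium if and only if every red node $x$ and every blue node $y$ satisfy
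\begin{align}
f(y)&\le f(x) &&\text{if $x$ and $y$ are not adjacent,}\label{eq:far}\\
f(y)&\le f(x)+\frac{1}{\min\{\deg x,\deg y\}} &&\text{if $x$ and $y$ are adjacent.}\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Let $e=1$ if $x$ and $y$ are adjacent, and $e=0$ otherwise. The swap changes the utility of the red agent from $f(x)$ to $f(y)-e/\deg y$, and that of the blue agent from $1-f(y)$ to $1-f(x)-e/\deg x$. Both agents gain exactly when $f(y)-f(x)>e/\min\{\deg x,\deg y\}$.
\end{proof}

\begin{lemma}\label{lem:leaf}
If in an equilibrium some leaf differs in color from its neighbor $z$, then every connected component of $G-z$ is monochromatic.
\end{lemma}

\begin{proof}
Otherwise, $G-z$ has an edge whose endpoints differ in color. Let $w$ be the endpoint that has the color of $z$, and note that $w$ is not adjacent to the leaf. The agent at $w$ has utility below $1$ and would get $1$ at the leaf. The agent at the leaf has utility $0$ and would get positive utility at $w$. Hence, these agents would swap.
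\end{proof}

\section{Inefficiency of Equilibria}
We begin with our main construction.

\begin{theorem}\label{thm:lower}
Suppose that $\mu=\mu(n,r,\delta)\ge400$. Then there is a game with $n$ agents, $r$ of them red, and average degree at most $\delta$, that has exactly one equilibrium coloring. This equilibrium has social welfare at most $202n/\mu$, while the optimal social welfare is at least $0.99n$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  core/.style={draw,rounded corners,fill=red!25,minimum width=1.1cm,minimum height=0.6cm},
  rest/.style={draw,rounded corners,fill=blue!18,minimum width=1.7cm,minimum height=0.6cm}]
\node[core,minimum width=3.2cm] (C) at (0,3.6) {$C$};
\node[core] (B0) at (-3.9,2.4) {$B_0$};
\node[core] (B1) at (-1.6,2.4) {$B_1$};
\node[core] (B2) at (0.7,2.4) {$B_2$};
\node at (2.3,2.4) {$\cdots$};
\node[core] (Bm) at (3.9,2.4) {$B_m$};
\node[rest] (L0) at (-3.9,1.2) {$L_0$};
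\node[rest] (L1) at (-1.6,1.2) {$L_1$};
\node[rest] (L2) at (0.7,1.2) {$L_2$};
\node at (2.3,1.2) {$\cdots$};
\node[rest] (Lm) at (3.9,1.2) {$L_m$};
\node[draw,circle,fill=blue!18] (z) at (0,-0.2) {$z$};
\node[rest] (P) at (3.9,-0.2) {$P$};
\foreach \i in {0,1,2,m}{
  \draw[thick] (C)--(B\i);
  \draw[thick] (B\i)--(L\i);
  \draw[thick] (L\i)--(z);}
\draw[thick] (z)--(P);
\end{tikzpicture}
\caption{The game of Theorem~\ref{thm:lower} and its unique equilibrium, in which the two upper rows are red. A line stands for all edges between two sets. Each $B_i$ is a clique, and all other sets are independent.}
\label{fig:lower}
\end{figure}

\begin{proof}
We first describe the game and one of its equilibria, and then rule out all other colorings.

\medskip
\noindent{\bf Parameters.}
Let $d=\lfloor\mu/200\rfloor\ge2$ and $n'=n-2r$. By the definition of $\mu$,
\begin{equation}\label{eq:range}
\frac nr\ge200d,\qquad \frac{r^2}{n}\ge(200d)^2,\qquad\text{and hence}\qquad r\ge(200d)^3.
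\end{equation}
In particular, $n'\ge0.99n$. Choose a positive integer $m$ such that $d+1$ does not divide $md+1$ and the number $\gamma=n'/m$ satisfies
\begin{equation}\label{eq:residue}
8d+\frac14\ \le\ \frac r\gamma\ \le\ 8d+\frac34.
\end{equation}
Such an integer exists. Indeed, \eqref{eq:residue} confines $m$ to an interval of length $n'/(2r)>2$, which contains two consecutive integers, and their values of $md+1$ differ by $d$. Let $g=\lfloor\gamma\rfloor$. From \eqref{eq:range}, \eqref{eq:residue} and $m=(r/\gamma)(n'/r)$ we obtain
\begin{equation}\label{eq:sizes}
\frac{r}{9d}\le\gamma\le\frac{r}{8d},\qquad g\ge\frac{r}{10d},\qquad 1500d^2\le m\le\frac{9dn}{r}.
\end{equation}

\medskip
\noindent{\bf Topology.}
The graph consists of the following disjoint sets of nodes, and has only the edges listed here; see Figure~\ref{fig:lower}.
\begin{itemize}
\item There are $m+1$ cliques $B_0,\dots,B_m$, called {\em blocks}, with $|B_0|=1$ and $|B_i|=d$ for $i\ge1$. Their union is $B$.
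\item There is a set $C$ of $r-|B|$ nodes, each adjacent to all of $B$. We call $B\cup C$ the {\em core}.
\item There are $m+1$ sets $L_0,\dots,L_m$, whose union is $L$. We have $|L_0|=g$. Each of $L_1,\dots,L_m$ has size $\lfloor\gamma\rfloor$ or $\lceil\gamma\rceil$, and their total size is $n'$. Every node of $L_i$ is adjacent to all of $B_i$.
\item There is a node $z$ that is adjacent to all of $L$ and to a set $P$ of $r-1-g$ leaves.
\end{itemize}
By \eqref{eq:range} and \eqref{eq:sizes}, we have $|B|=md+1\le9d^2n/r+1\le r/2$, and so $|C|\ge r/2\ge|B|$. The graph is connected and has $r+g+n'+1+(r-1-g)=n$ nodes. It has at most $9d^2n+r$ edges between $B$ and $C$, at most $dr$ edges inside blocks, and at most $(d+1)(n-r)$ edges incident to $L\cup P$. The total is at most $10d^2n$, so the average degree is at most $20d^2\le\mu^2\le\delta$.

Nodes of $L$ have degree at most $d+1$, which is smaller than the degree of any of their neighbors. A node of $B$ has at least $r/2$ neighbors in $C$, and at most $(d-1)+(\gamma+1)\le r/(7d)$ other neighbors. Thus, the fraction of its neighbors that lie outside $C$ is at most
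$$
\varepsilon:=\frac{2}{7d}<\frac{1}{2(d+1)}.
$$

\medskip
\noindent{\bf Social welfare.}
Let $\vv$ be the coloring whose red nodes are exactly the nodes of the core. Every red node has $f\ge1-\varepsilon>d/(d+1)$, and every blue node has $f\le d/(d+1)$. By Lemma~\ref{lem:eq}, $\vv$ is an equilibrium. The agents in $L_1\cup\dots\cup L_m$ have utility $1/(d+1)$, and there are $2r$ other agents. Hence,
$$
\SW(\vv)\le\frac{n}{d+1}+2r\le\frac{200n}{\mu}+\frac{2n}{\mu}=\frac{202n}{\mu}.
$$
If instead the $r$ nodes of $P\cup L_0\cup B_0$ are red, then all agents in $L_1\cup\dots\cup L_m$ have utility $1$. So the optimal social welfare is at least $n'\ge0.99n$.

\medskip
\noindent{\bf Uniqueness.}
We first determine the color of $z$. This is the purpose of the sets $P$, $L_0$ and $B_0$.

\begin{lemma}\label{lem:z}
In every equilibrium, $z$ and all nodes of $P$ are blue.
\end{lemma}

\begin{proof}
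The set $B\cup C\cup L$ is a component of $G-z$. It has more than $r$ nodes and its complement has fewer than $r$ nodes, so it contains both colors. By Lemma~\ref{lem:leaf}, all nodes of $P$ have the color of $z$.

Suppose that this color is red. Then exactly $g$ nodes of $B\cup C\cup L$ are red. Since $\deg z=n-r-1\ge n/2$, we have
$$
f(z)\le\frac{2r}{n}\le\frac{1}{100d}.
$$
If some block $B_i$ contains a red node, then $L_i$ contains a blue node $y$, because $|L_i|\ge g$. This node has at least two red neighbors, so \eqref{eq:near} gives $f(z)\ge f(y)-1/\deg y\ge1/(d+1)$, a contradiction. Hence, all of $B$ is blue.

Now $f$ equals $1/2$ on $L_0$, is at most $1/3$ on $L\setminus L_0$, and equals $0$ on $C$. The set $L\cup C$ is independent and contains exactly $g=|L_0|$ red nodes, so \eqref{eq:far} forces all of $L_0$ to be red. But then the node $y$ of $B_0$ satisfies
$$
f(y)=\frac{g}{|C|+g}\ge\frac{g}{2r}\ge\frac{1}{20d}>f(z).
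$$
As $y$ is blue and not adjacent to $z$, this contradicts \eqref{eq:far}.
\end{proof}

For the sake of contradiction, fix an equilibrium other than $\vv$. The core has exactly $r$ nodes, so it contains a blue node, and by Lemma~\ref{lem:z} there is a red node $x_0\in L$. Let $\varphi$ and $\psi$ be the fractions of red nodes in $B$ and in $C$, respectively. Since $z$ is blue,
\begin{equation}\label{eq:values}
f=\varphi\ \text{ on } C,\qquad
(1-\varepsilon)\psi\le f\le\psi+\varepsilon\ \text{ on } B,\qquad
f\le\frac{d}{d+1}\ \text{ on } L.
\end{equation}
Call a block {\em active} if it contains a red node, and let $\alpha$ be the number of active blocks. The next three lemmas refer to this fixed equilibrium.

\begin{lemma}\label{lem:phi}
We have $0<\varphi<d/(d+1)$. Moreover, if $L_i$ contains a red node, then $B_i$ is active.
\end{lemma}

\begin{proof}
Suppose first that all of $C$ is red. Then some $y\in B$ is blue, and $f(y)\ge1-\varepsilon>d/(d+1)\ge f(x_0)$. By \eqref{eq:far}, $y$ is adjacent to $x_0$. Thus $x_0$ has two blue neighbors, $y$ and $z$, and
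$$
f(x_0)+\frac{1}{\deg x_0}\le1-\frac{1}{\deg x_0}\le\frac{d}{d+1}<f(y).
$$
This contradicts \eqref{eq:near}. Hence, $C$ contains a blue node. There are no edges between $C$ and $L$, so \eqref{eq:far} implies
\begin{equation}\label{eq:redL}
f(x)\ge\varphi\qquad\text{for every red node }x\in L.
\end{equation}
Taking $x=x_0$ gives $\varphi\le d/(d+1)$. Equality is impossible, because $d+1$ does not divide $|B|=md+1$.

Next, suppose that $\varphi=0$, and let $x_0\in L_j$. Then $f(x_0)=0$. The nodes of $B\setminus B_j$ are blue and not adjacent to $x_0$, so by \eqref{eq:far} they have no red neighbors. Hence, $C$ and $L\setminus L_j$ are blue, and all $r$ red nodes lie in $L_j$. This is impossible, since $|L_j|\le\gamma+1<r$.

Thus $\varphi>0$. By \eqref{eq:redL}, every red node of $L_i$ has a red neighbor, and this neighbor lies in $B_i$.
\end{proof}

\begin{lemma}\label{lem:few}
We have $\alpha\le9d$.
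\end{lemma}

\begin{proof}
We first show that at most one block contains both colors. Nodes of the same block have the same closed neighborhood. So if $x$ is red and $y$ is blue in the same block, then $f(x)<f(y)$. If another block contained a red node $x'$ and a blue node $y'$, then, as there are no edges between different blocks, \eqref{eq:far} would give
$$
f(x)<f(y)\le f(x')<f(y')\le f(x).
$$

Now let $i\ge1$, and suppose that all of $B_i$ is red. We claim that all of $L_i$ is red. A blue node $y\in L_i$ would have $f(y)=d/(d+1)>\varphi$. By \eqref{eq:far}, no node of $C$ could then be red, so $\psi=0$ and $f(x)\le\varepsilon$ for $x\in B_i$. Applying \eqref{eq:near} to $x$ and $y$ would give $(d-1)/(d+1)\le\varepsilon$, which is false.

Hence, each entirely red block $B_i$ with $i\ge1$ accounts for $|B_i|+|L_i|\ge d+g>\gamma$ red nodes. By \eqref{eq:residue}, there are at most $8d$ such blocks. Adding $B_0$ and at most one block with both colors, we obtain $\alpha\le8d+2\le9d$.
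\end{proof}

\begin{lemma}\label{lem:psi}
We have $\psi\le1/(40d)$.
\end{lemma}

\begin{proof}
We may assume that $C$ contains a red node $x$. By Lemma~\ref{lem:phi}, the set $B$ contains a blue node $y$, and $\varphi\ge1/|B|$. Since $\deg x=|B|\le|C|\le\deg y$, inequalities \eqref{eq:near} and \eqref{eq:values} give
$$
\frac\psi2\le f(y)\le\varphi+\frac1{|B|}\le2\varphi.
$$
By Lemma~\ref{lem:few} and \eqref{eq:sizes}, we have $\varphi\le\alpha d/(md+1)\le\alpha/m\le9/(1500d)$. Therefore $\psi\le36/(1500d)<1/(40d)$.
\end{proof}

We finish by counting the red nodes in two ways. By Lemma~\ref{lem:phi}, every red node lies in $C$, or in $B_i\cup L_i$ for an active block $B_i$. Lemmas~\ref{lem:few} and~\ref{lem:psi} then give
$$
r\ \le\ \psi|C|+\alpha(d+\gamma+1)\ \le\ \alpha\gamma+\frac{r}{40d}+9d(d+1)\ <\ \alpha\gamma+\frac{r}{36d}\ \le\ \Big(\alpha+\frac14\Big)\gamma.
$$
The strict inequality holds because $9d(d+1)\le14d^2<r/(360d)$ by \eqref{eq:range}, and the last one follows from \eqref{eq:sizes}. Comparing with \eqref{eq:residue}, we get $\alpha>8d$, that is, $\alpha\ge8d+1$.

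In particular, there are at least two active blocks. Every node of $B$ has
$$
f\le\psi+\varepsilon\le\frac1{40d}+\frac2{7d}<\frac1{d+1}.
$$
If $B_i$ is active, then every node $y\in L_i$ has $f(y)\ge1/(d+1)$, and $y$ is not adjacent to the red nodes of the other active blocks. By \eqref{eq:far}, $y$ must be red. So every active block $B_i$ accounts for at least $g+1>\gamma$ red nodes in $B_i\cup L_i$. It follows that $r>\alpha\gamma\ge(8d+1)\gamma$, which contradicts \eqref{eq:residue}. Hence, $\vv$ is the only equilibrium.
\end{proof}

\section{Welfare Guarantees}
We now show that Theorem~\ref{thm:lower} is optimal up to a constant factor, for all values of the parameters.

\begin{theorem}\label{thm:upper}
Consider a game with $n$ agents, $r$ of them red, and average degree at most $\delta$.
\begin{itemize}
\item[(i)] If some node is adjacent to at least $r$ leaves, then there is an equilibrium with social welfare at least $n/4$.
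\item[(ii)] Otherwise, every equilibrium has social welfare at least $n/\max\{16,8\mu\}$.
\end{itemize}
\end{theorem}

\begin{proof}
The first part is a direct construction, and the second follows from two lemmas.

\medskip
\noindent{\bf Part (i).}
Color red $r$ leaves with a common neighbor $z$. Then $z$ is the only blue node with $f>0$. It is adjacent to all red nodes, and these have degree $1$, so the conditions of Lemma~\ref{lem:eq} hold. All blue agents other than the one at $z$ have utility $1$. Hence, the social welfare is at least $n-r-1\ge n/4$.

\medskip
\noindent{\bf Part (ii).}
The first lemma accounts for the term $n/r$. It is not new in substance: summing over red-blue pairs is the technique of \citet{AEGV20}, and a bound of the same order is due to \citet{BBLM22}.

\begin{lemma}\label{lem:pairs}
Every equilibrium $\vv$ of every game satisfies $\SW(\vv)\ge r-3/2\ge r/4$.
\end{lemma}

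\begin{proof}
Let $b=n-r$, and note that $b\ge\max\{r,3\}$. By Lemma~\ref{lem:eq}, a red node $x$ and a blue node $y$ satisfy $u(x)+u(y)\ge1$ if they are not adjacent, and $u(x)+u(y)\ge1-1/\deg x-1/\deg y$ if they are. The sum of $1/\deg x+1/\deg y$ over all red-blue edges $xy$ equals $\sum_{w\in V}(1-u(w))=n-\SW(\vv)$. Each node belongs to at most $b$ red-blue pairs, so summing over these pairs gives
$$
b\cdot\SW(\vv)\ge rb-n+\SW(\vv).
$$
As $rb-n=(r-1)(b-1)-1$, we obtain $\SW(\vv)\ge r-1-1/(b-1)\ge r-3/2$. This is at least $r/4$, since $r\ge2$.
\end{proof}

The second lemma accounts for the other two terms. The idea is that blue agents with small positive utility need many red neighbors. However, a single such agent forces every red agent to have few blue neighbors.

\begin{lemma}\label{lem:cut}
Suppose that $r\le n/4$ and that every node is adjacent to fewer than $r$ leaves. Let $\nu=\min\{r/\sqrt n,\sqrt\delta\}$. Then every equilibrium $\vv$ satisfies $\SW(\vv)\ge n/(8\max\{1,\nu\})$.
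\end{lemma}

\begin{proof}
Let $Z$ be the set of blue nodes with utility $0$, that is, with $f=1$. We claim that $|Z|\le r-1$. We may assume that $|Z|\ge2$. Let $y$ be a node of maximum degree in $Z$, and let $x$ be a neighbor of $y$. Then $x$ is red and $f(x)<1$, so by \eqref{eq:far} the node $x$ is adjacent to all of $Z$. If $\deg y=1$, then $Z$ consists of leaves adjacent to $x$, and the claim holds by assumption. Otherwise, both $x$ and $y$ have degree at least $2$, and \eqref{eq:near} gives $f(x)\ge1/2$. Then $x$ has at least $|Z|$ red neighbors, and again $|Z|\le r-1$.

Let $Y$ be the set of blue nodes with positive utility, let $N=|Y|$, and let $W=\sum_{y\in Y}u(y)$. By the claim, $N\ge n-2r\ge n/2\ge2r$. If $W\ge N/4$, then $\SW(\vv)\ge n/8$ and we are done. So assume that $W<N/4$. Let $y_0$ be a node of minimum utility in $Y$, and set $\eta=u(y_0)$. Then $\eta\le W/N<1/4$. Since $y_0$ has a blue neighbor, we also have $1/\deg y_0\le\eta$.

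For a node $w$, let $a_w$ and $c_w$ be the numbers of its red and blue neighbors, respectively. For every red node $x$, Lemma~\ref{lem:eq} gives
$$
1-\eta=f(y_0)\le f(x)+\frac1{\deg x}+\frac1{\deg y_0}\le f(x)+\frac1{\deg x}+\eta.
$$
Multiplying by $\deg x=a_x+c_x$, we get $c_x\le2\eta(a_x+c_x)+1$. As $\eta<1/4$, this implies $c_x\le4\eta a_x+2$. The sum of $a_x$ over the red nodes is at most $\min\{r^2,\delta n\}=\nu^2n$. Counting the red-blue edges from both sides, we obtain
$$
\sum_{y\in Y}a_y\le\sum_{x\text{ red}}c_x\le4\eta\nu^2n+2r.
$$
Every $y\in Y$ has a blue neighbor, so $u(y)\ge1/(1+a_y)$. By the Cauchy--Schwarz inequality,
$$
N^2\le W\sum_{y\in Y}(1+a_y)\le W\,(N+2r+4\eta\nu^2n)\le\frac{N^2}{2}+\frac{4\nu^2nW^2}{N},
$$
where the last step uses $2r\le N$, $W<N/4$ and $\eta\le W/N$. Therefore
$$
W^2\ge\frac{N^3}{8\nu^2n}\ge\frac{n^2}{64\nu^2},
$$
and $\SW(\vv)\ge W\ge n/(8\nu)$.
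\end{proof}

Let $\vv$ be an equilibrium. If $r>n/4$, then $n/\SW(\vv)\le16$ by Lemma~\ref{lem:pairs}. Otherwise, both lemmas apply, and $n/\SW(\vv)\le\min\{4n/r,\,8\max\{1,\nu\}\}\le8\max\{1,\mu\}$.
\end{proof}

Together, the two theorems determine the price of stability.

\begin{theorem}\label{thm:main}
For all $n\ge5$, $2\le r\le n/2$ and $\delta\ge2$,
$$
\max\Big\{1,\frac{\mu(n,r,\delta)}{400}\Big\}\ \le\ \PoS(n,r,\delta)\ \le\ \max\{16,\,8\mu(n,r,\delta)\}.
$$
In particular, the price of stability of two-type swap games with $n$ strategic agents and at least two agents per type is $\Theta(n^{1/4})$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. The star has average degree below $2$ and has an equilibrium by part~(i) of that theorem, so $\PoS(n,r,\delta)$ is well defined and at least $1$. This proves the lower bound for $\mu<400$. For $\mu\ge400$, Theorem~\ref{thm:lower} gives $\PoS(n,r,\delta)\ge0.99\mu/202>\mu/400$.

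Finally, we always have $\mu^2\le(r/\sqrt n)(n/r)=\sqrt n$. For large $n$, the choice $r=\lceil n^{3/4}\rceil$ and $\delta=n$ gives $\mu\ge n^{1/4}/2$.
\end{proof}

Part (ii) of Theorem~\ref{thm:upper} applies to all equilibria. It therefore shows that leaves are necessary for the linear price of anarchy found by \citet{AEGV20}.

\begin{corollary}
On topologies without leaves, the price of anarchy of two-type swap games with $n$ strategic agents and at least two agents per type is $\Theta(n^{1/4})$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}(ii) and $\mu\le n^{1/4}$. For the lower bound, take the game of Theorem~\ref{thm:lower} with $r=\lceil n^{3/4}\rceil$ and $\delta=n$, and add a path through the nodes of $P$. The new topology has no leaves. When the core is red, the values of $f$ are unchanged, so this coloring is still an equilibrium with the same welfare. Coloring $P\cup L_0\cup B_0$ red still gives welfare at least $0.99n$.
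\end{proof}

\section{Types of Equal Size}
For $r=n/2$, Theorem~\ref{thm:main} only says that the price of stability is constant. We now identify the constant, using a graph that has an almost perfect bisection, but whose two halves are almost evenly mixed in every equilibrium.

\begin{theorem}\label{thm:balanced}
Let $n\ge32$ be divisible by $8$. The price of stability of swap games with $n/2$ red and $n/2$ blue strategic agents is at least $2-\frac{308}{n+148}$ and at most $2+\frac{6}{n-3}$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:pairs}. For the lower bound, write $n=4a+4$, where $a\ge7$ is odd, so that each type has $2a+2$ agents. Take two copies $H_1$ and $H_2$ of the complete bipartite graph $K_{a,a}$, and fix a node $h_i$ in each $H_i$. Add a node $z$ with three leaves, and add the edges of the triangle on $z$, $h_1$ and $h_2$. We refer to the four parts of the two bipartite graphs as {\em sides}.

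If $H_1$ is red, $H_2$ is blue, and the other four nodes are split evenly, then all agents in $H_1\cup H_2$ except those at $h_1$ and $h_2$ have utility $1$. So the optimal social welfare is at least $n-6$.

The game has an equilibrium. Color red the node $z$, its leaves, and $(a-1)/2$ nodes on each side, including $h_1$ and $h_2$. Then every blue node has $f=(a-1)/(2a)$ and every red node has $f\ge(a-1)/(2a)$, so Lemma~\ref{lem:eq} applies.

Now consider any equilibrium $\vv$. As the types have equal size, we may assume that $z$ is red. The set $H_1\cup H_2$ is a component of $G-z$ with more than $n/2$ nodes, so it contains both colors. By Lemma~\ref{lem:leaf}, the three leaves are red. Hence, $H_1\cup H_2$ has exactly $2a-2$ red nodes, and each $H_i$ contains a blue node.

Each $H_i$ also contains a red node. Indeed, suppose that all of $H_2$ is blue; the other case is symmetric. Then $f(z)\le4/5$, and $H_1$ has exactly two blue nodes. Let $y\ne h_1$ be one of them. It is not adjacent to $z$, and $f(y)\ge1-1/a>4/5$, contradicting \eqref{eq:far}.

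For a side $S$, let $q(S)$ be the fraction of red nodes on the opposite side of the same copy. Every node $w\in S$ has degree at least $a$ and satisfies $|f(w)-q(S)|\le2/a$. By Lemma~\ref{lem:eq},
\begin{equation}\label{eq:sides}
q(T)\le q(S)+\frac5a\qquad\text{whenever side $S$ has a red node and side $T$ has a blue node.}
\end{equation}
If $S$ and $T$ are the two sides of one copy and $q(S)<q(T)$, then $S$ has more red nodes than $T$, so \eqref{eq:sides} applies. Thus, the two values of $q$ in one copy differ by at most $5/a$. Since both copies contain both colors, a further application of \eqref{eq:sides} shows that any two of the four values differ by at most $15/a$. Their average is $(2a-2)/(4a)=1/2-1/(2a)$. It follows that $|f(w)-1/2|\le18/a$ for every node $w$ of $H_1\cup H_2$, and therefore
$$
\SW(\vv)\le4+4a\Big(\frac12+\frac{18}{a}\Big)=\frac n2+74.
$$
The price of stability is thus at least $(n-6)/(n/2+74)=2-308/(n+148)$.
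\end{proof}

\section{Conclusions and Open Problems}
For swap games with two types of strategic agents and at least two agents per type, we have determined the price of stability up to a constant factor, as a function of the number of agents, the size of the minority, and the average degree. The largest loss is of order $n^{1/4}$, and it is caused by a minority of size about $n^{3/4}$. Smaller minorities can cause a much larger loss in the worst equilibrium, but only on graphs that also have a good one.

We have not optimized the constants in Theorem~\ref{thm:main}. It would be interesting to find the leading constant in front of $n^{1/4}$, the exact price of stability on trees, and its limit when $r/n$ tends to a constant strictly between $0$ and $1/2$. Our proofs rely on the fact that, with two types, a single number $f(x)$ describes how attractive a node is to every agent. This fails for three or more types, and we leave the order of growth of the price of stability in that case open.

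\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{AEGV20}
A.~Agarwal, E.~Elkind, J.~Gan, and A.~A. Voudouris.
\newblock Swap stability in Schelling games on graphs.
\newblock In {\em Proceedings of AAAI}, 2020. arXiv:1909.02421.

\bibitem[Agarwal et~al.(2021)]{AEGISV21}
A.~Agarwal, E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
\newblock Schelling games on graphs.
\newblock {\em Artificial Intelligence}, 301, 2021.

\bibitem[Bil\`o et~al.(2022)]{BBLM22}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
\newblock Topological influence and locality in swap Schelling games.
\newblock {\em Autonomous Agents and Multi-Agent Systems}, 36, 2022. Numbering as in arXiv:2005.02752.

\bibitem[Bil\`o(2027)]{B27}
V.~Bil\`o.
\newblock Almost tight bounds for the price of stability of some simple fractional hedonic games.
\newblock arXiv:2612.44645, 2027.

\bibitem[Bullinger et~al.(2021)]{BSV21}
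M.~Bullinger, W.~Suksompong, and A.~A. Voudouris.
\newblock Welfare guarantees in Schelling segregation.
\newblock {\em Journal of Artificial Intelligence Research}, 71, 2021.

\bibitem[Chauhan et~al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
\newblock Schelling segregation with strategic agents.
\newblock In {\em Proceedings of SAGT}, 2018. arXiv:1806.08713.

\bibitem[Echzell et~al.(2019)]{E19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
\newblock Convergence and hardness of strategic Schelling segregation.
\newblock In {\em Proceedings of WINE}, 2019. arXiv:1907.07513.

\bibitem[Elkind et~al.(2019)]{EGISV19}
E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
\newblock Schelling games on graphs.
\newblock In {\em Proceedings of IJCAI}, 2019. arXiv:1902.07937.

\bibitem[Hanaka et~al.(2026)]{HIO26}
Hanaka, Ikeyama, and Ono.
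\newblock Tight bounds for the price of stability of simple symmetric fractional hedonic games.
\newblock arXiv:2612.33066, 2026.

\bibitem[Kreisel et~al.(2022)]{KBFN22}
L.~Kreisel, N.~Boehmer, V.~Froese, and R.~Niedermeier.
\newblock Equilibria in Schelling games: Computational hardness and robustness.
\newblock In {\em Proceedings of AAMAS}, 2022. arXiv:2105.06561.

\bibitem[Schelling(1969)]{S69}
T.~C. Schelling.
\newblock Models of segregation.
\newblock {\em American Economic Review}, 59(2):488--493, 1969.

\bibitem[Schelling(1971)]{S71}
T.~C. Schelling.
\newblock Dynamic models of segregation.
\newblock {\em Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
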